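# Order-Optimal Asynchronous Scheduling for Attention–FFN Disaggregated LLM Serving: A Fourth-Root Law in the Large-Batch Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In Attention–FFN disaggregation (AFD), the Attention workers that share an FFN batch advance at the speed of the slowest. Existing provisioning theory treats these bundles as fixed. FFN instances hold no request state, however, so a fleet with $y$ of them can form new bundles at any layer. We determine how much this freedom is worth.

Our model has $ry$ Attention workers, where the integer $r\ge2$ is the largest fan-in an FFN instance can sustain. Requests are i.i.d., with bounded lengths and a spread-out decode length not determined by the prompt length. They are neither steered nor migrated, and each worker advances all its requests together. We take a large-batch limit that fixes $\Lambda\ge1$, the typical number of steps by which a worker drifts during one request lifetime.

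For fixed $r$, the least possible barrier overhead, measured in standard deviations of the Attention time, is within constant factors of an explicit order-statistic term plus $(\Lambda y)^{-1/4}$. The fourth-root term dominates in large fleets. The lower bound covers every schedule, including those that know all future request lengths. The upper bound is attained online by sorting workers first by load and then by finishing time. For $y=1$, the synchronous schedule is asymptotically optimal.

## 1 Introduction

AFD places the Attention and FFN computations of LLM decoding on different devices, so that several Attention workers can fill one FFN batch [16]. Song et al. [14] analyzed the ratio $r$ of the two kinds of instance under random request lengths. They showed that a synchronous bundle loses time of order $\sigma_A$, the standard deviation of a worker's Attention time, and they computed the coefficient.

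That analysis evaluates one schedule. It also represents a deployment with $x$ Attention workers and $y$ FFN instances by the single number $x/y$. A provisioner therefore cannot tell whether the barrier is inherent in sharing an FFN or is an artifact of synchronous execution. Nor does the analysis say whether a large pool of FFN instances can absorb it.

Systems work has begun to relax the barrier. AMoE queues and re-batches tokens at each layer, and its authors identify the resulting fragmentation of batches as a central difficulty [15]. ASAP removes global barriers from prefill [3]. Other studies examine the cost of imbalance in AFD and when AFD pays [5, 8, 12]. A separate line reduces imbalance by selecting and routing requests [2, 4]. To our knowledge, no earlier work bounds what asynchronous scheduling itself can achieve. Under the assumptions of Section 3, we prove the following.

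**(i) A lower bound for all schedules.** Every schedule has barrier overhead at least $\max\{\kappa_{r,y},c(\Lambda y)^{-1/4}\}$, where $\kappa_{r,y}$ is an explicit function of normal order statistics. The schedule may change the membership and size of its bundles at every layer, and it may know the entire future.

**(ii) A matching online policy.** A periodic sorting rule has overhead at most $\kappa_{r,y}+C\sqrt{\log r}\,(\Lambda y)^{-1/4}$. Thus pooling drives the overhead to zero, but slowly, and length prediction cannot improve the rate. We obtain the exact optimal coefficient for $y=1$ and in the limit $\Lambda\to\infty$.

**(iii) A bound that needs no FFN model.** The fourth-root lower bound persists whenever workers spend a fixed fraction of their time at nearly the same layer as another worker.

The main tool is a dispersion estimate for the kinetic diffusion of Kolmogorov [7] under controls that may anticipate the noise. Its proof uses the entropy bound on selection bias of Russo and Zou [13]. Semigroup smoothing is a standard device in random matching [1], and Munoz [10] uses freely evolving particles for lower bounds in mean-field control. Grouping jobs of similar duration appears in multi-bin batching [6].

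## 2 Background on FFN Pooling: Speed and Position

Two workers can share an FFN batch cheaply only if they agree in two respects. Their loads must be similar, since otherwise the faster one idles. They must also be at the same layer, since different layers have different weights. These requirements conflict: a worker that finds partners of a more suitable speed must wait until their positions in the network coincide.

A heuristic count predicts the cost. Let $\mu$ be the mean decode length and $\mu_A$ the mean Attention time, and put $\Lambda=\mu\sigma_A/\mu_A$. To keep the overhead near $h\sigma_A$, the fleet needs about $1/h$ bundle speeds. A worker's load moves diffusively, so it changes speed class about once every $h^2\mu$ steps. At each change it can afford to wait $\Lambda h^3$ of a step. Each speed therefore needs $1/(\Lambda h^3)$ positions, and $y\approx1/(\Lambda h^4)$.

This count assumes that workers are scattered in position. The difficulty in the lower bound is that a scheduler controls positions and could use foresight to keep workers together.

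## 3 Mathematical Model

Fix integers $r\ge2$ and $y\ge1$. There are $x=ry$ Attention workers and $y$ FFN instances. Each FFN instance holds the FFN weights of all $L$ layers. We write $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$.

### 3.1 Latency Models

Worker $j$ holds $B$ requests. In its own decode step $s$ it has token load $T_j(s)$ and Attention time
$$X_j(s)=\alpha_AT_j(s)+\beta_A,\qquad \alpha_A,\beta_A>0.$$
For real $s$, put $X_j(s)=X_j(\lfloor s\rfloor)$. An FFN instance serving $r'$ workers needs time $G(r')\in(0,\infty]$ per step, where $G$ is nondecreasing. In [14], $G$ is the maximum of affine FFN and communication times.

An *operation* takes a nonempty set $S$ of workers whose next layers have the same index, and a nonempty set $S'$ of FFN instances. It occupies this *bundle* for time
$$\frac1L\max\Big\{\max_{j\in S}X_j,\ G(|S|/|S'|)\Big\}$$
and advances every worker in $S$ by one layer. This is the pipelined cycle time of [14], applied to one layer.

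A *schedule* is any collection of operations in which no device takes part in two at once. It may depend on all future requests. Changing bundles has no cost other than waiting.

### 3.2 Workload Characterization

Each slot serves its own i.i.d. sequence of requests and starts in stationarity. A request with prompt length $P$ and decode length $D$ contributes loads $P,\dots,P+D-1$ in successive steps of its worker. It is then replaced at once. Let $\mu_A$ and $\sigma_A^2$ be the mean and variance of $X_j(s)$, and put $\delta=\sigma_A/\mu_A$.

We let $B\to\infty$ with $r$ and $y$ fixed. The latency coefficients, $L$, $G$ and the integer length scale $\mu\to\infty$ may depend on $B$.

- **(A1) Lengths.** $(P,D)=(\lfloor\mu P^\circ\rfloor,\lceil\mu D^\circ\rceil)$ for a fixed bounded pair with $P^\circ\ge0$, $D^\circ>0$ and $\mathbb ED^\circ=1$. The law of $D^\circ$ dominates a positive multiple of Lebesgue measure on some interval, and $D^\circ$ is not almost surely a function of $P^\circ$.
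- **(A2) Drift.** $\Lambda_B:=\mu\delta\to\Lambda\in[1,\infty)$.
- **(A3) Provisioning.** $(G(r)-\mu_A)/\sigma_A\to z\in[-\infty,\infty)$, and $\liminf G(r')/\mu_A>1$ for every $r'>r$.

Assumption (A1) allows dependence between prompt and decode lengths. It implies $\delta=O(B^{-1/2})$ and $X_j\le C\mu_A$.

Assumption (A3) says that $r$ is the largest sustainable fan-in. For finite $z$ it holds at the mean-field balance point if the slope of $G$ is comparable to $\mu_A$. Its second part also holds whenever a static execution graph caps the fan-in at $r$.

### 3.3 Optimization Objective

Let $s_j(t)$ be the progress of worker $j$ at time $t$, measured in steps and interpolated linearly during operations, with $s_j(0)=0$. The cycle time is
$$\bar\tau=\liminf_{t\to\infty}\frac{xt}{\sum_js_j(t)}.$$
The throughput per instance is $rB/((r+1)\bar\tau)$. Our upper bounds also hold with $\limsup$ in place of $\liminf$.

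Let $Z_{(1)}\le\dots\le Z_{(x)}$ be the order statistics of $x$ independent standard normals $Z_1,\dots,Z_x$, and put $e(z)=\mathbb E[Z_1\vee z]$. A worker whose steps take $X_j\vee G(r)$ never waits for another worker, and its cycle time is $\mu_A+\sigma_A(e(z)+o(1))$. We therefore define the *barrier overhead* of a schedule by
$$\mathcal E=\frac{\bar\tau-\mu_A}{\sigma_A}-e(z).$$
We also define
$$\kappa_{r,y}(z)=\frac1y\sum_{k=1}^y\mathbb E[Z_{(kr)}\vee z]-e(z).$$
Fixed synchronous bundles have $\mathcal E=\kappa_{r,1}(z)+o(1)$ for every $y$, by the central limit theorem. This is the Gaussian cycle time of [14]. Telescoping over consecutive blocks of $r$ order statistics gives
$$0\le\kappa_{r,y}(z)\le\frac{\mathbb E[Z_{(x)}-Z_{(1)}]}{y}\le\frac{2\sqrt{2\log x}}{y}.\tag{1}$$

## 4 Analysis and Optimal Barrier Overhead

We first reduce the loads to Gaussian processes in a way that is valid for all schedules simultaneously. We then show that a small control cannot keep workers together. The policy and the main theorem follow. Proofs are in Appendix A.

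### 4.1 The Load Process

Put $Z_j^B(t)=(X_j(\mu t)-\mu_A)/\sigma_A$.

**Lemma 4.1 (Load process).** *Assume (A1).*

*(a) $\mathbb E(Z_j^B(t+u)-Z_j^B(t))^2\le C(u+1/\mu)$ for $u\ge0$. On bounded intervals, $Z_j^B$ converges in law in $L^1$ to a continuous, centered, stationary Gaussian process $Z_j$. It has unit variance and satisfies $\mathbb E(Z_j(u)-Z_j(0))^2\le Cu$.*

*(b) The Markov chain of all slot states, indexed by the workers' own steps, has mixing time $O(\mu\log B)$.*

*(c) There are $a,\eta_0>0$ such that on $[0,\eta_0]$ one can write $Z_j=R_j+aW_j$ in law, where $W_j$ is a standard Brownian motion and $R_j$ is continuous and independent of $W_j$.*

A schedule runs each worker on its own clock, so the loads seen at a common time need not be independent. The next lemma shows that this does not affect long-run averages. A *clock* is a nondecreasing, locally absolutely continuous function $u_j$ with $u_j(0)=0$. Given clocks, put
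$$\tilde Z_j(t)=Z_j^B(u_j(t))\,\dot u_j(t).$$

**Lemma 4.2 (Uniform averaging).** *Assume (A1). Fix $H\ge\eta>0$, $\varepsilon>0$ and a Lipschitz function $f$ on $L^1[0,H]^x$. For all large $B$, almost surely for all large $n$, every family of clocks with*
$$\sum_j\int_0^{(n-1)\eta+H}|\dot u_j-1|\le\sqrt\delta\,n$$
*satisfies*
$$\Big|\frac1n\sum_{i=0}^{n-1}f\big(\tilde Z(i\eta+\cdot)\big)-\mathbb Ef(Z)\Big|\le\varepsilon.$$

### 4.2 Dispersion under Anticipating Control

For paths $p_1,\dots,p_x$ on the circle $\mathbb R/\ell\mathbb Z$ and an integer $1\le k\le x$, measure crowding by
$$Q_k(t)=\sum_{q\in\mathbb R/\ell\mathbb Z}\big(\#\{j:p_j(t)=q\}-k\big)_+.$$

**Proposition 4.3 (Dispersion).** *Let $W_1,\dots,W_x$ be independent standard Brownian motions, and let $R_1,\dots,R_x$ be continuous processes independent of them. Let*
$$p_j(t)=\int_0^t(R_j+W_j)+I_j(t),\qquad 0\le t\le1,$$
*where the $I_j$ are arbitrary random functions of bounded variation. They may depend on the entire paths of $R$ and $W$. For every $\varepsilon,\ell_0>0$ there is $c=c(\varepsilon,\ell_0)>0$ such that, for $\ell\le\ell_0$ and $h=c(\ell k/x)^{1/4}$,*
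$$\frac1x\,\mathbb E\int_0^1Q_k(t)\,dt\le\varepsilon+\frac1{xh}\sum_j\mathbb E\,\mathrm{TV}(I_j).$$

Here $\mathrm{TV}$ denotes total variation on $[0,1]$, so the initial positions are free.

### 4.3 The Sort-and-Regroup Policy

Put $\eta=(\Lambda y)^{-1/2}$, $g=8(\Lambda y)^{1/4}$ and $b_k=\mathbb EZ_{(kr)}$. Divide the labels $1,\dots,y$ into classes. The label $y$ forms its own class, and the others are classified by the value of $\lfloor g\arctan b_k\rfloor$.

The policy starts with any $y$ bundles of $r$ workers. At the end of each epoch of duration $\eta\mu\mu_A$ it does the following.

1. **Sort by load.** Score each worker by the integral of $X_j-\mu_A$ against its progress during the last $1/x$ fraction of the epoch. The $r$ lowest scores get label 1, the next $r$ get label 2, and so on.
2. **Sort by position.** Let each bundle finish its current step. The finishing times are already determined by the current loads. Within each class, order the workers by finishing time and cut them into consecutive groups of $r$.
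3. **Regroup.** Start each group on a free FFN instance as soon as its last member is ready. Run it synchronously until the next regrouping.

An instance is always available. When the $n$th group starts, at least $nr$ workers have finished, so at least $n$ old bundles have released their instances.

### 4.4 Optimal Overhead

**Theorem 4.4 (Fourth-root law).** *Assume (A1)–(A3). There is $C<\infty$ depending only on the law of $(P^\circ,D^\circ)$, and $c>0$ depending only on that law and on $z_+$, such that the following hold almost surely.*

*(i) Every schedule satisfies*
$$\boxed{\ \mathcal E\ \ge\ \max\big\{\kappa_{r,y}(z),\ c\,(\Lambda y)^{-1/4}\big\}-o(1).\ }$$

*(ii) Sort-and-Regroup satisfies*
$$\boxed{\ \mathcal E\ \le\ \kappa_{r,y}(z)+C\sqrt{\log r}\,(\Lambda y)^{-1/4}+o(1).\ }$$

*The terms $o(1)$ are deterministic and vanish as $B\to\infty$.*

Together with (1) and the overhead of fixed bundles, this gives three regimes.

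**Corollary 4.5.** *Assume (A1)–(A3), and take $B\to\infty$ first.*

*(a) For $y=1$, the optimal overhead is $\kappa_{r,1}(z)$, and the synchronous schedule attains it.*

*(b) For fixed $r$ and $y$, the optimal overhead tends to $\kappa_{r,y}(z)$ as $\Lambda\to\infty$.*

*(c) For fixed $r$, $z$ and workload, the optimal overhead is $\Theta((\Lambda y)^{-1/4})$ whenever $y^3\ge\Lambda\log^2(ry)$.*

Part (a) shows that the formula of [14] is the optimum over all schedules when there is one FFN instance. Part (c) shows that fleets with the same A/F ratio can have very different optimal overheads.

In a pipeline with queues, workers that share an FFN batch may be a few layers apart, and they need not form bundles. The next result tolerates this when those few layers are a vanishing fraction of a step.

A *pace* is a family of nondecreasing, locally absolutely continuous functions $s_j$ with $s_j(0)=0$ and $\dot s_jX_j(s_j)\le1$ almost everywhere. Every schedule defines a pace. Call a pace *$(\vartheta,w)$-shared* if
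$$\liminf_{t\to\infty}\frac1{xt}\int_0^t\#\{j:\ \mathrm{dist}(s_i-s_j,\mathbb Z)\le w\text{ for some }i\ne j\}\ge\vartheta.$$

**Theorem 4.6 (The cost of sharing).** *Assume (A1) and (A2). Fix $x\ge2$ and $\vartheta\in(0,1]$, and let $w_B\to0$. Almost surely, every $(\vartheta,w_B)$-shared pace satisfies*
$$\bar\tau\ge\mu_A+\sigma_A\big(c_\vartheta(\Lambda x)^{-1/4}-o(1)\big),$$
*where $c_\vartheta>0$ depends only on $\vartheta$ and the law of $(P^\circ,D^\circ)$.*

**Practical recipe.** Estimate $\mu_A$, $\sigma_A$ and $\mu$ from a trace as in [14], and compute $z$ and $\Lambda$. Fixed bundles cost $\sigma_A\kappa_{r,1}(z)$ per step. To leading order, regrouping can save at most $\sigma_A(\kappa_{r,1}(z)-\kappa_{r,y}(z))$ of this. Sort-and-Regroup comes within $C\sigma_A\sqrt{\log r}\,(\Lambda y)^{-1/4}$ of that saving.

## 5 Numerical Illustration and Scope

The calibration of [14], with $B=256$ and geometric decode lengths of mean 500, gives $\mu_A\approx303$, $\sigma_A\approx13.4$ and $\Lambda\approx22$. At $r=8$ it gives $z\approx-2.5$. Tabulated normal order statistics then give $\kappa_{8,1}\approx1.42$ and $\kappa_{8,2}\approx0.84$. In the limiting model, a second FFN instance can therefore remove at most about 41% of the overhead.

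These figures evaluate the formulas; we ran no simulations. Geometric lengths must be truncated to meet (A1). At this calibration one more worker adds only about $1.6\sigma_A$ to $G$, so (A3) is best read as a fixed batch shape.

The constants $c$ and $C$ are not optimized, and the bounds differ by a factor $\sqrt{\log r}$ when $r$ varies. The results concern the limit $B\to\infty$ at fixed fleet size. They do not constrain methods that steer requests by size, migrate KV caches, or let the requests of one worker advance at different rates, as AMoE does.

## References

[1] L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields* 173, 2019.

[2] T. Bu et al. Tackling the data-parallel load balancing bottleneck in LLM serving: Practical online routing at scale. arXiv:2605.06113, 2026.

[3] W. Chen et al. ASAP: A disaggregated and asynchronous inference system for MoE prefill. arXiv:2606.22541, 2026.

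[4] Z. Chen, T. Bu, C. Song, X. Lu, Y. Ye, Z. Zhou. Load balancing with evolving workloads in large-scale language model serving. arXiv:2601.17855, 2026.

[5] Y. Fu et al. FastAFD: When does Attention-FFN disaggregation pay on rack-scale NVLink? arXiv:2611.07149, 2026.

[6] O. Guldogan, J. Kunde, K. Lee, R. Pedarsani. Multi-bin batching for increasing LLM inference throughput. arXiv:2412.04504, 2024.

[7] A. Kolmogorov. Zufällige Bewegungen (zur Theorie der Brownschen Bewegung). *Annals of Mathematics* 35, 1934.

[8] G. Liu et al. Revealing the challenges of Attention-FFN disaggregation for modern MoE models and hardware systems. arXiv:2602.09721, 2026.

[9] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[10] S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

[11] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability* 20, 2015. Numbering follows arXiv:1212.2015.

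[12] C. Qiu et al. AFD-Ledger: Deployment provisioning for Attention–FFN disaggregation. arXiv:2608.04502, 2026.

[13] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[14] C. Song et al. Analytical provisioning for Attention–FFN disaggregated LLM serving under stochastic workloads. arXiv:2601.21351, 2026.

[15] S. Wang, G. He, G.-W. Kim, Y. Zhou, S. J. Park. Toward cost-efficient serving of Mixture-of-Experts with asynchrony. arXiv:2505.08944, 2025.

[16] R. Zhu et al. MegaScale-Infer: Serving Mixture-of-Experts at scale with disaggregated expert parallelism. arXiv:2504.02263, 2025.

## A Supplementary Materials for Section 4

Throughout, we choose the time unit so that $\mu_A=1$.

### A.1 Proof of Lemma 4.1

**(a)** Let $Y$ be the load of one slot. Its initial request is length-biased and has a uniform age, and later requests are i.i.d. Hence the bounded process $Y(\lfloor\mu t\rfloor)/\mu$ converges in finite-dimensional distributions to the stationary continuous-time slot process $Y^\circ$ built from $(P^\circ,D^\circ)$. The variance of $Y^\circ(0)$ is positive.

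A slot sees a completion within $n$ steps with probability at most $n/\mu$. Otherwise its load increases by $n$. By boundedness, $\mathbb E(Y(n)-Y(0))^2\le C\mu n$, which gives the increment bounds.

The central limit theorem gives convergence of the finite-dimensional distributions of $Z_j^B$. The increment bound allows uniform approximation by step functions, which gives convergence in $L^1$. The Gaussian limit is continuous by Kolmogorov's criterion.

**(b)** Take two copies of a slot in arbitrary states. Both complete a request within $C\mu$ steps. By (A1), the law of $D$ is a mixture that gives a fixed positive weight to a uniform law on at least $c\mu$ consecutive integers.

A sum of $k$ such uniform variables is unimodal, with largest atom $O(1/(\mu\sqrt k))$. Shifting it by at most $C\mu$ therefore changes its law by $O(1/\sqrt k)$ in total variation. So for a sufficiently large constant number of lifetimes, such a shift changes the law of their sum by at most $1/2$.

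The copies can thus be coupled to have a simultaneous completion within $O(\mu)$ steps with probability at least $1/2$. From then on they agree. Iterate, and take a union bound over the $xB$ slots.

**(c)** In this part we drop the superscript from $P^\circ$ and $D^\circ$. For continuous $\varphi$, put
$$\xi=\int_0^{\eta_0}\varphi Y^\circ,\qquad \Phi(u)=\int_u^{\eta_0}\varphi.$$
Condition on the prompt and age at time 0. Let $q$ be the conditional probability of no completion in $[0,\eta_0]$, and let $\xi_0$ be the value of $\xi$ on that event. Writing the conditional variance as half the mean squared difference of two independent copies gives
$$\mathrm{Var}\,\xi\ge\mathbb E[q(\xi-\xi_0)^2].$$

Completions occur at unit rate. At a typical completion, a request $(P,D)$ is replaced by an independent copy $(P',D')$. Suppose this happens at time $u\in[0,\eta_0]$ and $D,D'>\eta_0$. Then it is the only completion in the window, and
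$$\xi-\xi_0=-(P+D-P')\Phi(u).$$
The age at time 0 is $D-u$, so $q\ge\bar F_P(D+\eta_0)$, where $\bar F_P$ is the conditional survival function of the decode length given the prompt. Integrating over $u$ gives
$$\mathrm{Var}\,\xi\ge\mathbb E\big[\mathbf 1\{D,D'>\eta_0\}\,\bar F_P(D+\eta_0)\,(P+D-P')^2\big]\int_0^{\eta_0}\Phi^2.$$

As $\eta_0\downarrow0$, the expectation increases to $\mathbb E[\bar F_P(D)(P+D-P')^2]$. This limit is positive. Indeed, $\bar F_P(D)>0$ with positive probability because $D$ is not a function of $P$, and $\mathbb P(P'\le P\mid P,D)>0$ almost surely.

Since $\int\Phi^2=\mathrm{Var}\int\varphi W_j$, the covariance of $Z_j$ minus that of $aW_j$ is positive semidefinite for suitable $a,\eta_0>0$. Let $R_j$ be an independent Gaussian process with this covariance. Its increment variances are at most those of $Z_j$, so it is continuous. $\square$

### A.2 Proof of Lemma 4.2

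We use the following inequality [11, Corollary 2.11 and Remark 2.12]. If a function $S$ of a Markov chain changes by at most $c_s$ when the state at step $s$ changes, then
$$\mathbb P(|S-\mathbb ES|\ge u)\le2\exp\Big(-\frac{2u^2}{9\,t_{\rm mix}\sum_sc_s^2}\Big).\tag{2}$$
Constants in this proof may depend on $f,x,\eta,H$. Fix a small $\gamma>0$, and extend the loads to negative times by stationarity.

**Smoothing.** Clip $Z_j^B$ to $[-1/\gamma,1/\gamma]$, and let $\hat Z_j(t)$ be the average of the clipped process over $[t,t+\gamma]$. Then $|\hat Z_j|\le1/\gamma$ and $\hat Z_j$ is $2\gamma^{-2}$-Lipschitz. For large $B$, we also have $\mathbb E|Z_j^B-\hat Z_j|\le C\sqrt\gamma$. A change of variables gives
$$\int_0^T|\tilde Z_j-\hat Z_j(u_j)|\le\int_0^{u_j(T)}|Z_j^B-\hat Z_j|+\frac1\gamma\int_0^T|\dot u_j-1|.$$
Take $T=(n-1)\eta+H$. By the ergodic theorem, the right side is at most $C\sqrt\gamma\,n$ for large $B$ and $n$, uniformly over the clocks.

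**Encoding the clocks.** Put $\rho=\gamma^3$. Let $\rho k_{j,i}$ be the last multiple of $\rho$ visited by $u_j(t)-t$ up to time $i\eta$, and put $o_{j,i}=i\eta+\rho k_{j,i}$. Then
$$|u_j(i\eta)-o_{j,i}|\le\rho,\qquad \sum_j\sum_{i<n}|k_{j,i+1}-k_{j,i}|\le\sqrt\delta\,n/\rho.$$
Since $k_{j,0}=0$, there are at most $\exp(C_\gamma\delta^{1/4}n)$ possible arrays $k$.

Replacing $\hat Z_j(u_j(i\eta+t))$ by $\hat Z_j(o_{j,i}+t)$ in every window changes the sum of the values of $f$ by at most $C\gamma^{-2}(\rho+\sqrt\delta)n$. This is at most $C\gamma n$ for large $B$.

Discard the windows $i$ for which $k_{j,i+1}\ne k_{j,i}$ for some $j$. Their total contribution is at most $C_\gamma\sqrt\delta\,n$. For retained windows $i<i'$, monotonicity of $u_j$ gives $o_{j,i'}\ge o_{j,i}+\eta-2\rho$. Thus each step affects only $O(1)$ retained windows.

**Union bound.** For a fixed possible array $k$, let $S_k$ be the sum of $f\big((\hat Z_j(o_{j,i}+\cdot))_j\big)$ over retained windows. The workers are independent and stationary under shifts by multiples of $1/\mu$. Hence each term has mean $\mathbb Ef(\hat Z)+o(1)$.

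The sum $S_k$ involves $O(n\mu)$ steps, and changing one step changes it by at most $C_\gamma/\mu$. Lemma 4.1(b) and (2) give
$$\mathbb P(|S_k-\mathbb ES_k|>\gamma n)\le2\exp(-c_\gamma n/\log B).$$
Since $\delta^{1/4}\log B\to0$, a union bound and the Borel–Cantelli lemma control all arrays at once.

Finally, $|\mathbb Ef(\hat Z)-\mathbb Ef(Z^B)|\le C\sqrt\gamma$. Also $\mathbb Ef(Z^B)\to\mathbb Ef(Z)$, by Lemma 4.1(a) and the bounded second moments. Choose $\gamma$ small. $\square$

### A.3 Proof of Proposition 4.3

By conditioning, we may take $R$ deterministic. Since $Q_k\le x$, it suffices to show that $\sum_j\mathbb E\,\mathrm{TV}(I_j)\le xh$ implies $\mathbb E\int_0^1 Q_k\le\varepsilon x$.

We will choose $K\ge1$, $\varepsilon_0\le1$, and powers of two $\Delta_0\le\Delta_*\le1/2$. Put $h=\varepsilon_0\sqrt{\Delta_0}$. Constants $C$ depend only on $\ell_0$.

**A test function.** Put $d_1=K\Delta_0^{3/2}$ and $d_2=K\Delta_0^{1/2}$. Divide the position–velocity cylinder $(\mathbb R/\ell\mathbb Z)\times\mathbb R$ into cells, using $\lceil\ell/d_1\rceil$ equal arcs and velocity intervals of length $d_2$. Translate this grid uniformly at random.

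For a configuration of $x$ points, let $F$ be the expectation, over the grid, of $\sum_{\rm cells}(n_{\rm cell}-k)_+$, where $n_{\rm cell}$ counts the points in a cell. It has three properties.

- **(F1)** Changing one point changes $F$ by at most 1.
- **(F2)** Moving one point by $(q,w)$ changes $F$ by at most $2|q|/d_1+|w|/d_2$.
- **(F3)** $F$ is at most $1/k$ times the number of ordered pairs of distinct indices within distance $d_1$ in position and $d_2$ in velocity.

Property (F2) bounds the probability that the point changes cell. Property (F3) follows from $(n-k)_+\le n(n-1)/k$.

Let $F_t$ be $F$ evaluated after translating point $j$ by $(\int_0^tR_j,R_j(t))$. Put
$$\xi_j^0(t)=\Big(\int_0^tW_j,\ W_j(t)\Big),\qquad \xi(t)=\xi^0(t)+I(t),$$
where $I$ is added to the positions. Let $\mathsf P_\Delta$ be the transition semigroup of $\xi^0$, and define
$$M_\Delta(t)=\mathbb E\big[(\mathsf P_\Delta F_t)(\xi(t-\Delta))\big].$$
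This is the expected crowding when the last $\Delta$ time units are replaced by uncontrolled motion with fresh noise.

**Step 1: the smallest scale.** A function of bounded variation has derivative zero almost everywhere on each level set. So for almost every $t$, paths at the same position have the same velocity. The function $n\mapsto(n-k)_+$ is superadditive. With (F2), this gives
$$Q_k(t)\le F\big((p_j(t),\dot p_j(t))_j\big)\le F_t(\xi(t))+\sum_j|\dot I_j(t)|/d_2.$$

Compare both $\xi(t)$ and a fresh continuation of $\xi(t-\Delta_0)$ with the constant-velocity extrapolation of $\xi(t-\Delta_0)$. In each comparison, the noise contributes mean errors of at most $\Delta_0^{3/2}$ in position and $\Delta_0^{1/2}$ in velocity. The control adds $|I_j(t)-I_j(t-\Delta_0)|$, whose integral over $t$ is at most $\Delta_0\mathrm{TV}(I_j)$. By (F2),
$$\int_{\Delta_*}^1\mathbb EQ_k\le\int_{\Delta_*}^1M_{\Delta_0}+\frac{9x}K.\tag{3}$$

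**Step 2: doubling the scale.** Let $\Delta$ be a power of two in $[\Delta_0,\Delta_*/2]$, and put $\beta=h/\sqrt\Delta\le1$. We claim that
$$\int_{\Delta_*}^1(M_\Delta-M_{2\Delta})\le Cx\,(\beta^{1/8}+\Delta^{1/4}).\tag{4}$$
Fix $t_1\in[\Delta_*,\Delta_*+\Delta)$, and put $t_i=t_1+(i-1)\Delta$ for $i\le n=(1-\Delta_*)/\Delta$. Note that $1/2\le n\Delta\le1$.

For a deterministic array $\mathbf c=(\mathbf c_1,\dots,\mathbf c_n)$ of position shifts $\mathbf c_i\in\mathbb R^x$, define
$$S(\mathbf c)=\sum_{i=1}^n\Big[\mathsf P_\Delta F_{t_i}\big(\xi^0(t_i-\Delta)+\mathbf c_i\big)-\mathsf P_{2\Delta}F_{t_i}\big(\xi^0(t_i-2\Delta)+\mathbf c_i\big)\Big].$$
Position shifts commute with the semigroup, so the summands are martingale differences. Given the past, each is a function of $x$ independent Brownian segments, with differences bounded by 1 by (F1). The exponential form of the bounded-differences inequality [9] gives
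$$\mathbb Ee^{\lambda S(\mathbf c)}\le e^{\lambda^2xn/8}.$$

Now let $\hat{\mathbf c}$ be any discrete random array, with law $\pi$ and entropy $\mathcal H$. Then
$$\mathbb E\big[\pi(\hat{\mathbf c})e^{\lambda S(\hat{\mathbf c})}\big]\le\sum_{\mathbf c}\pi(\mathbf c)\,\mathbb Ee^{\lambda S(\mathbf c)}\le e^{\lambda^2xn/8}.$$
Jensen's inequality and optimization over $\lambda>0$ give the selection bound of [13]:
$$\mathbb ES(\hat{\mathbf c})\le\sqrt{xn\mathcal H/2}.\tag{5}$$

We apply this to a rounded control. Subtract a multiple of $\ell$ from each $I_j$ so that $I_j(t_1-2\Delta)\in[0,\ell)$. Put $\gamma=\sqrt\beta+\sqrt\Delta$ and $\rho=\gamma\Delta^{3/2}\ge\Delta^2$. With $U$ an independent uniform variable on $[0,1]$, set
$$\hat{\mathbf c}_{j,i}=\rho\,\lfloor I_j(t_i-2\Delta)/\rho+U\rfloor.$$

The increments of $\hat{\mathbf c}_{j,i}/\rho$ in $i$ are integers. Their expected absolute values sum to at most $xh/\rho\le2xn\sqrt\beta$. An integer variable with mean absolute value $m$ has entropy at most $C\sqrt m$, by comparison with a two-sided geometric law. Each initial value takes at most $2+\ell_0/\Delta^2$ values. By concavity,
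$$\mathcal H\le Cxn\beta^{1/4}+x\log(2+\ell_0/\Delta^2)\le Cxn(\beta^{1/4}+\Delta^{1/2}).$$

It remains to bound the rounding error. Given its velocity increment over time $\Delta$, a free particle has a Gaussian position with variance $\Delta^3/12$. By (F1) and the total variation distance between shifted Gaussians, both $\mathsf P_\Delta F_t$ and $\mathsf P_{2\Delta}F_t$ are $2\Delta^{-3/2}$-Lipschitz in each position. Therefore
$$\sum_{i=1}^n(M_\Delta-M_{2\Delta})(t_i)\le\mathbb ES(\hat{\mathbf c})+2\Delta^{-3/2}(2\rho xn+xh)\le\mathbb ES(\hat{\mathbf c})+4xn(\gamma+\beta).$$
Apply (5) and integrate over $t_1$ to obtain (4). Summing (4) over the dyadic scales gives
$$\int_{\Delta_*}^1(M_{\Delta_0}-M_{\Delta_*})\le Cx\,(\varepsilon_0^{1/8}+\Delta_*^{1/4}).\tag{6}$$
The bound does not depend on the number of scales.

**Step 3: the largest scale.** Continue $\xi(t-\Delta_*)$ with fresh noise until time $t$. The final velocities do not involve the control. They are independent Gaussians of variance $t\ge\Delta_*$.

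Given $\xi(t-\Delta_*)$ and these velocities, the final positions are independent Gaussians of variance $\Delta_*^3/12$. Their densities on the circle are at most $1/\ell+C\Delta_*^{-3/2}$. Since $\ell\le\ell_0$, (F3) gives
$$M_{\Delta_*}(t)\le C_*\frac{x^2d_1d_2}{k\ell}=C_*K^2\,\frac{x^2\Delta_0^2}{k\ell},\tag{7}$$
where $C_*$ depends only on $\Delta_*$ and $\ell_0$.

Choose $K$, $\varepsilon_0$ and $\Delta_*$ so that the errors in (3) and (6), together with $\int_0^{\Delta_*}Q_k\le\Delta_*x$, total at most $\varepsilon x/2$. Then let $\Delta_0\le\Delta_*$ be the largest power of two for which (7) is at most $\varepsilon x/2$. Since $k\ell/x\le\ell_0$, we have $\Delta_0\ge c(k\ell/x)^{1/2}$. Hence $h\ge c(k\ell/x)^{1/4}$, and decreasing $h$ only weakens the claim. $\square$

### A.4 From Schedules to Gaussian Windows

For a pace, define clocks and lag rates by
$$u_j(t)=s_j(\mu t)/\mu,\qquad v_j=(1-\dot u_j)/\delta.$$
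The constraint $\dot s_jX_j\le1$ and the definitions give
$$v_j\ge\tilde Z_j,\qquad s_j(\mu t)=\mu t-\Lambda_B\int_0^tv_j.\tag{8}$$
Write $\langle\cdot\rangle$ for the average over $[0,T]$, and put $\bar v=x^{-1}\sum_j\langle v_j\rangle$. At $t=\mu T$,
$$\frac{xt}{\sum_js_j(t)}=\frac1{1-\delta\bar v}.\tag{9}$$
From here on, $o(1)$ refers to letting $T\to\infty$ and then $B\to\infty$. Constants in $O(\cdot)$ do not depend on $B$ or $T$.

Every pace satisfies $\int_0^{u_j(T)}(1+\delta Z_j^B)\le T$. The ergodic theorem therefore gives $u_j(T)\le2T$ and $\langle|\tilde Z_j|\rangle\le3$ for large $T$, uniformly over paces.

If also $\bar v\le O(1)$, then (8) gives
$$\sum_j\langle|v_j|\rangle=O(1),\qquad \sum_j\langle|\dot u_j-1|\rangle=O(\delta).\tag{10}$$
Lemma 4.2 then applies. Moreover, for any set $A\subset[0,T]$ of measure $O(\delta T)$,
$$\int_A|\tilde Z_j|\le\delta^{-1/2}\int_A\dot u_j+\delta^{1/2}\int_0^{2T}(Z_j^B)^2=O(\sqrt\delta\,T).\tag{11}$$

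For the lower bounds we may assume $\bar\tau\le1+O(\delta)$, since otherwise they are immediate. By (9), there are then arbitrarily large multiples $T$ of any fixed window length $\eta$ with
$$\bar v\le(\bar\tau-1)/\delta+o(1).$$
We work along these $T$, where (10) and (11) hold.

**Transfer principle.** For paths $p$ of bounded variation and $\zeta\in L^1[0,\eta]^x$, put
$$\mathrm{cost}(p,\zeta)=\frac1{x\eta}\sum_j\mathrm{TV}\Big(p_j-\int_0^{\cdot}\zeta_j\vee z\Big).$$
Given a reward $\mathcal R(p)\in[0,1]$ and $h>0$, define
$$f(\zeta)=\sup_p\{\mathcal R(p)-\mathrm{cost}(p,\zeta)/h\}.$$
This function is Lipschitz and takes values in $[0,1]$. Since $L^1$ is separable, a near-maximizer can be chosen as a measurable, countably valued function of $\zeta$. So a bound $\mathbb E\mathcal R(p)\le\rho+\mathbb E\,\mathrm{cost}(p,Z)/h$ for all random $p$ implies $\mathbb Ef(Z)\le\rho$.

For a pace, take $p_j(t)=(\Lambda_B/\Lambda)\int_0^tv_j$. By (8), the position $p_j$ modulo $1/\Lambda$ records the worker's layer relative to a common moving origin. Apply Lemma 4.2 with $H=\eta$, and use (10) to remove the factor $\Lambda_B/\Lambda$. This gives
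$$\text{average reward over the windows}\ \le\ \mathbb Ef(Z)+\frac1{xh}\sum_j\langle|v_j-\tilde Z_j\vee z|\rangle+o(1).\tag{12}$$

Finally, suppose $\eta\le\eta_0$. Use Lemma 4.1(c), and rescale time by $\eta$ and position by $a\eta^{3/2}$. Proposition 4.3 then says the following about paths $p_j=\int Z_j+I_j$ on the circle $\mathbb R/\Lambda^{-1}\mathbb Z$:
$$\frac1{x\eta}\,\mathbb E\int_0^\eta Q_k\le\varepsilon+\frac{C}{x\eta}\Big(\frac{\Lambda x}k\Big)^{1/4}\sum_j\mathbb E\,\mathrm{TV}(I_j).\tag{13}$$
Because $\Lambda\ge1$, the constant depends only on $\varepsilon$, $a$ and $\eta$.

### A.5 Proof of Theorem 4.4(i)

**Almost all times have full bundles.** Call a time *irregular* if some worker is idle or belongs to a bundle with $|S|/|S'|>r$. Such a ratio is at least $r+1/y$. By (A3), that worker has $v_j\ge c'/\delta$ for some $c'>0$ independent of $B$. By (10), irregular times have density $O(\delta)$.

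At a regular time, all $ry$ workers are in bundles of ratio at most $r$, and at most $y$ FFN instances are in use. Every bundle therefore has ratio exactly $r$. The workers split into $y$ groups of size $r$, each with a common position and a common lag rate. In addition,
$$v_j\ge z_B:=\frac{1-1/G(r)}{\delta},\qquad z_B\to z.$$

**The order-statistic bound.** In any partition into groups of size $r$, the $k$th smallest group maximum is at least the $(kr)$th smallest entry. Use (8) at regular times, (11) at irregular times, and then Lemma 4.2. This gives
$$\bar v\ge\Big\langle\frac1y\sum_{k=1}^y\tilde Z_{(kr)}\vee z\Big\rangle-o(1)=e(z)+\kappa_{r,y}(z)-o(1).$$
The same estimates show that $\langle(\tilde Z_j\vee z-v_j)_+\rangle=o(1)$. Hence
$$\frac1x\sum_j\langle|v_j-\tilde Z_j\vee z|\rangle=\bar v-e(z)+o(1)\le\mathcal E+o(1).\tag{14}$$

**The fourth-root bound.** Let $\mathcal R(p)$ be the fraction of $[0,\eta]$ during which the paths can be partitioned into groups of $r$ with equal positions modulo $1/\Lambda$. The schedule has average reward $1-o(1)$.

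Put $\pi_0=\mathbb P(Z_1(0)>z_++3)$. By path continuity, choose $\eta\le\eta_0$ so small that
$$\mathbb P\Big(\sup_{[0,\eta]}Z_1>z_++1,\ \inf_{[0,\eta]}Z_1<z_+\Big)\le\pi_0/8.$$

Take any random $p$. Write $p_j=\int Z_j\vee z+I_j$, and put $\chi=\mathbb E\,\mathrm{cost}(p,Z)$. Define $p_j'=\int Z_j+I_j$. Call $j$ *good* if $Z_j\ge z$ throughout the window, in which case $p_j'=p_j$. Call $j$ *high* at time $t$ if $\dot p_j(t)>z_++2$.

Take probabilities with $j$ and $t$ also chosen uniformly. Markov's inequality gives $\mathbb P(|\dot I_j(t)|>1)\le\chi$. Therefore
$$\mathbb P(\text{high})\ge\pi_0-\chi,\qquad \mathbb P(\text{high and not good})\le\pi_0/8+\chi.$$

At almost every time when the partition exists, the members of a group have equal velocities. So either all of them are high or none is. Take $k=\lfloor r/2\rfloor$ and compute $Q_k$ for $p'$. Each high group contributes at least $r/2$ minus its number of members that are not good. Consequently,
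$$\frac1{x\eta}\,\mathbb E\int_0^\eta Q_k\ge\frac{3\pi_0}8-\frac{3\chi}2-\big(1-\mathbb E\mathcal R(p)\big).$$

Apply (13) to $p'$ with $\varepsilon=\pi_0/8$. Since $x/k\le3y$ and $\Lambda y\ge1$, we obtain
$$\mathbb E\mathcal R(p)\le1-\pi_0/4+\chi/h,\qquad h=c(\Lambda y)^{-1/4},$$
where $c$ depends only on the workload and $z_+$. Now (12) and (14) give $\mathcal E\ge h\pi_0/4-o(1)$. $\square$

### A.6 Proof of Theorem 4.4(ii)

**Waiting.** Every step takes at most a constant time $C$. Each regrouping therefore ends within time $C$, well before the next epoch ends.

Within a class, the groups occupy consecutive intervals of finishing times. The total wait of its workers is thus at most $rC$. There are at most $\pi g+3$ classes, and a unit of waiting adds $1/\Lambda_B$ to $\int v_j$. Waiting therefore contributes at most
$$\frac{Cg}{\Lambda y\eta}+o(1)\tag{15}$$
to $\bar v$.

**Running.** A worker running in a group $S$ has $v_j=z_B\vee\max_{i\in S}\tilde Z_i$. Together with (15) and $\langle|\tilde Z_i|\rangle\le3$, this proves $\bar v\le O(1)$. So (10), (11) and Lemma 4.2 apply. Regrouping periods have density $O(1/\mu)=O(\delta)$. Apart from waiting, they contribute $o(1)$.

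Let $m_j$ be the average of $\tilde Z_j$ over the interval of length $\eta/x$ that precedes the current epoch. It is a fixed positive multiple of the policy's score. Let $\bar k$ be the largest label in the class of $k$. Let $\mathrm{Top}$ denote the average of the $y$ largest of $x$ numbers. Outside regrouping periods,
$$\frac1x\sum_jv_j\le\frac1y\sum_{k=1}^y\big(m_{(\bar kr)}\vee z_B\big)+\mathrm{Top}\big(((\tilde Z_j-m_j)_+)_j\big).\tag{16}$$

If $z$ is finite, replace $z_B$ by $z$ at a cost of $o(1)$. If $z=-\infty$, replace it by a fixed constant, and let that constant tend to $-\infty$ at the end. The average of the right side of (16) over an epoch is then a Lipschitz function of $\tilde Z$ on a window of length $2\eta$. By Lemma 4.2, we may evaluate its expectation for the Gaussian processes, with the epoch starting at time 0.

**Drift within an epoch.** For $0\le t\le\eta$, the variables $Z_j(t)-m_j$ are centered Gaussians of variance $s^2\le C\eta$. Jensen's inequality gives
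$$e^{\lambda\mathbb E\,\mathrm{Top}}\le\frac1y\sum_j\mathbb Ee^{\lambda(Z_j(t)-m_j)_+}\le2r\,e^{\lambda^2s^2/2}.$$
Optimizing over $\lambda$ bounds the expected last term of (16) by $C\sqrt{\eta\log r}$.

**Class widths.** By Lemma 4.1(a),
$$\mathbb E\max_j|m_j-Z_j(0)|\le\big(x\cdot C\eta/x\big)^{1/2}\le C\sqrt\eta.$$
The map $u\mapsto u\vee z$ is nondecreasing and 1-Lipschitz. So the expected first term of (16) is at most
$$e(z)+\kappa_{r,y}(z)+C\sqrt\eta+\frac1y\sum_{k<y}(b_{\bar k}-b_k).$$

For $k<y$, the order statistic $Z_{(kr)}$ lies between the average of the lowest $kr$ entries and the average of the highest $(y-k)r$ entries. The exponential-moment argument above gives
$$-\sqrt{2\log(y/k)}\le b_k\le\sqrt{2\log(y/(y-k))}.$$
Thus $|b_k|\le2y^{1/4}\le g/4$ and $y^{-1}\sum_{k<y}b_k^2\le4$.

The arctangents of $b=b_k$ and $b'=b_{\bar k}$ differ by at most $1/g$. The subtraction formula for the tangent gives
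$$b'-b\le\frac2g(1+bb')\le\frac2g(1+b^2)+\frac{b'-b}2.$$
Hence $b'-b\le4(1+b^2)/g$, and $y^{-1}\sum_{k<y}(b_{\bar k}-b_k)\le20/g$.

Combining these estimates with (15),
$$\bar v\le e(z)+\kappa_{r,y}(z)+C\Big(\frac1g+\sqrt{\eta\log r}+\frac g{\Lambda y\eta}\Big)+o(1).$$
Substitute $g=8(\Lambda y)^{1/4}$ and $\eta=(\Lambda y)^{-1/2}$, and apply (9). $\square$

### A.7 Proof of Theorem 4.6

Use Appendix A.4 with $z=-\infty$ and $\eta=\eta_0$. Let $\mathcal R_w(p)$ be the time-averaged fraction of paths within circular distance $w/\Lambda$ of another path. Let $f_w$ be the corresponding function in the transfer principle.

At most $2Q_1$ paths coincide with another path. Applying (13) with $k=1$ and $\varepsilon=\vartheta/4$ therefore gives $\mathbb Ef_0(Z)\le\vartheta/2$ for $h=c_\vartheta(\Lambda x)^{-1/4}$.

We claim that $f_w(\zeta)\downarrow f_0(\zeta)$ as $w\downarrow0$. Near-maximizers have bounded cost because $f_w\ge0$, and their initial positions can be taken in $[0,1/\Lambda)$. By Helly's selection theorem, a subsequence converges pointwise to some $p$. The cost of $p$ is at most the lower limit of their costs. By Fatou's lemma, $\mathcal R_0(p)$ is at least the upper limit of their rewards. This proves the claim.

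By dominated convergence, we can fix $w>0$ with $\mathbb Ef_w(Z)\le2\vartheta/3$. For large $B$ we have $w_B\le w$, so the pace has average reward at least $\vartheta-o(1)$.

By (8) and Lemma 4.2, $x^{-1}\sum_j\langle|v_j-\tilde Z_j|\rangle=\bar v+o(1)$. Inequality (12) now gives $\bar v\ge h\vartheta/3-o(1)$. Since $\bar v\le(\bar\tau-1)/\delta+o(1)$, the theorem follows. $\square$
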